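# Design smoothness and the minimax rate for the parametric part of a semiparametric additive model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the linear coefficient of a semiparametric additive model can be estimated. The model has a fixed number $D\ge2$ of nonparametric terms, each a function of $q$ covariates. The design density is unknown, bounded away from zero and infinity, and Hölder of order $\gamma$. Let $s_d>0$ be the Hölder order of the $d$th term, and $t_d\ge0$ that of the $d$th term in the additive projection of the parametric covariate. Under moment and identifiability conditions, a cross-fitted backfitting estimator is $\sqrt n$-consistent if $s_d+t_d>q/2$ and $s_d+t_{d'}+\gamma>q/2$ for all $d\ne d'$. No estimator is uniformly $\sqrt n$-consistent if one of these inequalities is strictly reversed.

For common orders with $s+t<q/2$, and for $0<\gamma\le1$ (any $\gamma>0$ if $q\le16$), we determine the minimax rate up to logarithmic factors. Its exponent is given by a sequence of linear programs and can pass through infinitely many regimes as $\gamma$ decreases. It equals the one-term exponent $2(s+t)/(q+2s+2t)$ if and only if $\gamma$ reaches an explicit threshold. The lower bounds hold with uniform marginals and normal errors.

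**Key Words:** backfitting, dimensionality reduction principle, higher-order estimator, partially linear model, undersmoothing.

## 1 Introduction

Additive models owe much of their appeal to the dimensionality reduction principle of Stone (1985): a sum of $D$ unknown functions can be estimated at the same rate as one of them. In many applications these functions only adjust for confounding. The quantity of interest is then the coefficient $\beta$ in the *semiparametric additive model* (SAM)

$$Y=\beta X+m_1(Z_1)+\dots+m_D(Z_D)+\varepsilon. \tag{1}$$

We let each $Z_d$ range over $[0,1]^q$, so that $q=1$ gives the usual model.

For $D=1$, Rice (1986) and Speckman (1988) showed that smoothing tuned for $m_1$ can leave a bias in $\hat\beta$ larger than $n^{-1/2}$. Opsomer and Ruppert (1999) traced this to the bandwidth. For twice differentiable terms and general $D$, they obtained $\sqrt n$-consistency by backfitting with bandwidths between $n^{-1}$ and $n^{-1/4}$. Efficient estimators were given by Li (2000) and Yu, Mammen and Park (2011). The bias bounds for series estimators of Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018) lead to the sufficient condition $\min_d s_d+\min_d t_d>q/2$, in the notation of the abstract. These results do not say when $\sqrt n$-consistency is possible, or what the best rate is otherwise.

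More is known for a single term. Put $u=s_1+t_1<q/2$. When $s_1,t_1\le1$, differences of neighbouring observations give the rate $n^{-2u/(q+2u)}$ without any smoothness of the design density; see Robins *et al.* (2008) and, for the error variance, Shen *et al.* (2020). The latter authors extend their result to additive models with independent covariates and leave the dependent case open.

For non-additive models, Aronow and Lopatto (2026), Dobriban *et al.* (2026) and Hou and Li (2026) study the error variance or the conditional treatment effect under densities that are only bounded above and below. Hou and Li list Hölder densities as an open direction for their problem. Ferrere, Gamboa and Loubes (2026) consider unknown dependent designs in additive models, with the nonparametric part as the target.

In this article we show that, once $D\ge2$, the smoothness of the dependence among the covariates enters both questions. It appears in the boundary for $\sqrt n$-consistency, through a condition that couples different terms of the model. Below that boundary it determines the minimax exponent, which we find when the terms have common smoothness, under the restriction on $\gamma$ given in the abstract. The estimator that attains this exponent combines many bandwidths, including ones at which a typical smoothing window is empty.

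Several ingredients come from earlier work:

- Bias corrections of high order, truncated according to resolution, are due to Robins *et al.* (2008, 2017).
- Separate folds for separate smoothing steps are used by Newey and Robins (2018).
- Unbiased estimates of polynomials in an unknown Gram matrix are used by Kong and Valiant (2018).
- Our lower bound exploits the tree structure of a sparse random graph, as Mossel, Neeman and Sly (2015) do for block models.

Section 2 states the results, Section 3 constructs the estimator, and Section 4 works out an example. The proofs are given in the Appendix.

## 2 Asymptotic Properties

### 2.1 The Root-n Boundary

We observe $n$ independent copies of $O=(X,Y,Z)$, where $Z=(Z_1,\dots,Z_D)$ and $D\ge2$ and $q$ are fixed. Write $P$ for the law of $O$ and $m=\sum_d m_d$. For $\tau>0$, $C^\tau$ is the usual Hölder space, with a Lipschitz condition on the derivatives of order $\tau-1$ when $\tau$ is an integer. The space $C^0$ consists of the bounded measurable functions. Fix $L\ge4$, $\gamma\ge0$, $s_d>0$ and $t_d\ge0$. The model is defined by four assumptions.

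**(AS.I)** The density $f$ of $Z$ satisfies $1/L\le f\le L$ and $\|f\|_{C^\gamma}\le L$.

**(AS.II)** $E(\varepsilon|X,Z)=0$, $E(\varepsilon^4|X,Z)\le L$, $E(X^4|Z)\le L$ and $|\beta|\le L$.

**(AS.III)** $\|m_d\|_{C^{s_d}}\le L$ for each $d$.

**(AS.IV)** The $L^2(P)$ projection of $X$ on the additive functions of $Z$ can be written $g=\sum_d g_d(Z_d)$ with $\|g_d\|_{C^{t_d}}\le L$. The residual $U=X-g$ satisfies $EU^2\ge1/L$.

We do not assume that $E(X|Z)$ is additive. By the normal equations, (AS.I) and (AS.II) already make the $g_d$ bounded. Thus $t_d=0$ corresponds to the setting of Opsomer and Ruppert (1999), where no smoothness is assumed for the relation between $X$ and $Z$.

Let $\mathcal R_n=\inf_{\tilde\beta}\sup_P E|\tilde\beta-\beta|$ be the minimax risk under these assumptions, and put

$$u=\min\Big\{\min_d\,(s_d+t_d),\ \min_{d\ne d'}\,(s_d+t_{d'}+\gamma)\Big\}. \tag{2}$$

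**Theorem 2.1** *(a) If $u>q/2$, the estimator of Section 3.1 satisfies $\sup_PE|\hat\beta-\beta|=O(n^{-1/2})$. For each $P$ in the model,*

$$\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N\big(0,\ E(U^2\varepsilon^2)/(EU^2)^2\big).$$

*(b) If $u<q/2$, then $\mathcal R_n\ge(\log n)^{-C}n^{-2u/(q+2u)}$ for some $C$ and all large $n$. In particular, no estimator is uniformly $\sqrt n$-consistent.*

For independent normal errors the limiting variance is $\sigma^2/EU^2$, the efficiency bound of Yu, Mammen and Park (2011).

The second minimum in (2) has no counterpart when $D=1$. Take $q=1$, $(s_1,t_1)=(0.3,2)$ and $(s_2,t_2)=(2,0)$. Either covariate alone can be adjusted for at rate $n^{-1/2}$. Adjusting for both at that rate is possible if $\gamma>0.2$ and impossible if $\gamma<0.2$.

### 2.2 The Minimax Rate Below the Boundary

Now let $s_d=s$ and $t_d=t$ for all $d$, so that $u=s+t$. Suppose that $u<q/2$ and $\gamma>0$. For $x\in[0,\infty)^r$ define

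$$\mathcal I(x)=\max_{1\le i\le j\le r}\Big\{sx_i+tx_j+\gamma\sum_{l=i}^{j-1}\max(x_l,x_{l+1})\Big\},$$

and set

$$S_r=\max\Big\{\sum_{i=1}^r x_i:\ x\ge0,\ \mathcal I(x)\le q\Big\},\qquad \rho=\min_{r\ge1}\frac{r+1}{2+S_r}. \tag{3}$$

Each $S_r$ is the value of a linear program. The minimum is attained because $S_r\le q/u+q/\gamma$. Since $S_1=q/u$ and $S_r\le rq/u$,

$$\frac uq<\rho\le\rho_1:=\frac{2u}{q+2u}.$$

Finally, let

$$\gamma^*=(q-2u)\max\Big\{\frac{u}{3q+2u},\ \frac{\max(s,t)}{2q}\Big\}.$$

Note that $\gamma^*\le\max(s,t)$ and $\gamma^*\le q/16$.

**Theorem 2.2** *Let the smoothness orders be common, with $s+t<q/2$. Suppose that $\gamma>0$ and $\min(\gamma,\gamma^*)\le1$; the last condition always holds if $q\le16$. Then, for some $C$ and all large $n$,*

$$(\log n)^{-C}n^{-\rho}\le\mathcal R_n\le(\log n)^Cn^{-\rho}.$$

*The upper bound is attained by the estimator of Section 3.2. The lower bound holds for every $\gamma>0$. Like Theorem 2.1(b), it remains true if every $Z_d$ is known to be uniform and $U,\varepsilon$ are known to be independent standard normal variables, independent of $Z$.*

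The next corollary says exactly when the dimensionality reduction principle extends to $\beta$. It also solves (3) when nothing is assumed about the smoothness of $g$.

**Corollary 2.1** *(a) $\rho=\rho_1$ if and only if $\gamma\ge\gamma^*$.*

*(b) $\rho\to u/q$ as $\gamma\to0$.*

*(c) If $t=0$ and $0<\gamma\le s$, then*

$$\rho=\min_{r\ge1}\ (r+1)\Big/\Big\{2+\frac qs\sum_{l=0}^{r-1}\Big(1-\frac\gamma s\Big)^l\Big\}. \tag{4}$$

*Every $r\ge1$ is the unique minimizer on some open interval of values of $\gamma$.*

The same arguments apply to the error variance.

**Corollary 2.2** *Let $Y=m(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ with mean zero, variance $\sigma^2$ and $E\varepsilon^4\le L$. Assume (AS.I), (AS.III) and the conditions of Theorem 2.2 with $t=s$. The minimax mean absolute error for $\sigma^2$ is $n^{-\rho}$, up to logarithmic factors.*

For $q=1$ and $s<1/4$, the rate $n^{-4s/(1+4s)}$ that Shen *et al.* (2020) obtain under independence therefore survives dependence, up to logarithms, exactly when $\gamma\ge2s(1-4s)/(3+4s)$.

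## 3 Constructing the Estimator

### 3.1 Cross-fitted backfitting

Inner products and norms are those of $L^2(P)$ unless stated otherwise. Put $\ell=\log n$, let $A$ be a large constant, and let $M=\lceil A\ell\rceil$. Choose $j_0$ with $2^{qj_0}\asymp n\ell^{-A}$.

Let $\mathcal V_{d,j}$ consist of the functions of $z_d$ that are polynomials on each dyadic cube of side $2^{-j}$. The degree is fixed and is at least $\gamma$ and every $s_d$ and $t_d$. Let $\Pi$ be the projection on $\mathcal V=\sum_d\mathcal V_{d,j_0}$, and put $Q_0=I-\Pi$.

A space of functions of $z_d$ with Lebesgue-orthonormal basis $(\phi_k)$ has the *smoother* $h\mapsto\sum_k\langle\phi_k,h\rangle\phi_k$. Let $B_d$ be the smoother of $\mathcal V_{d,j_0}$. A damped backfitting sweep, with all terms updated simultaneously, maps a residual $h$ to $Rh$, where

$$R=I-\frac1{DL}\sum_{d=1}^DB_d.$$

Set aside $O(\ell)$ disjoint folds of size $N=\lfloor n/\ell^2\rfloor$. The other $n(1-o(1))$ observations form the main sample. The empirical version of a smoother replaces each $\langle\phi_k,h\rangle$ by an average over a fold. For a product $H$ of operators, $\hat H$ is the product of their empirical versions, each computed from a different fold.

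Let $\hat Q=\widehat{R^M}$. Let $\hat X=\widehat{R^M}X$ be computed from a separate set of folds. Write $T(h)$ for the main-sample average of $\hat X\cdot\hat Qh$, and define

$$\hat\beta=\frac{T(Y)}{\max\{T(X),1/(2L)\}},\quad\text{truncated to }[-L,L]. \tag{5}$$

Here $\hat Q$ estimates $Q=Q_0$.

### 3.2 Corrections at finer bandwidths

For Theorem 2.2 we keep (5) and change $Q$. If $\gamma>\gamma^*$, first replace $\gamma$ by $\gamma^*$. By Corollary 2.1(a) this does not change $\rho$. We may therefore assume that $\gamma\le1$ and $\gamma\le\max(s,t)$.

A *node* is a pair $\nu=(d,j)$ with $j\ge j_0$. Its *level* is

$$x(\nu)=x(j)=\log_n(n2^{q(j-j_0)})\ge1.$$

Let $\mathcal W_\nu$ be the Lebesgue-orthogonal complement of $\mathcal V_{d,j}$ in $\mathcal V_{d,j+1}$, and let $B_\nu$ be its smoother. Let $f_{d,j}$ be the step function obtained by averaging the marginal density $f_d$ over cubes of side $2^{-j}$. Put $T_\nu=f_{d,j_0}^{-1}B_\nu$.

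There are two kinds of *edges* $e$, each with an operator $E_e$ and a level $x(e)$.

- An *ordinary edge* leads from any node $\nu$ to any node $\mu=(d,j)$. Its level is $\max\{x(\nu),x(\mu)\}$, and $E_e=T_\mu Q_0-1\{\mu=\nu\}f_{d,j}/f_{d,j_0}$.
- For $j_0<k\le j$, a *loop* leads from $(d,j)$ to itself. Its level is $x(k)$, and $E_e$ is multiplication by $(f_{d,k}-f_{d,k-1})/f_{d,j_0}$.

The operators of all edges from $\nu$ to $\mu$ map $\mathcal W_\nu$ into $\mathcal W_\mu$, and they sum to $T_\mu Q_0-1\{\mu=\nu\}I$.

A *path* $\pi$ consists of nodes $\nu_0,\dots,\nu_k$, not necessarily distinct, joined by edges $e_1,\dots,e_k$. Its length is $|\pi|=k\ge0$. Put $E_\pi=E_{e_k}\cdots E_{e_1}$ and

$$c(\pi)=s\,x(\nu_0)+t\,x(\nu_k)+\gamma\sum_{i=1}^k x(e_i).$$

Call $\pi$ *light* if $c(\pi)<q\rho$ and *heavy* otherwise. Let $\mathcal A$ be the set of paths all of whose consecutive subpaths, including single nodes, are light. Such paths have bounded length, and there are at most a power of $\ell$ of them. Define

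$$Q=Q_0-\sum_{\pi\in\mathcal A}(-1)^{|\pi|}\,Q_0E_\pi T_{\nu_0}Q_0. \tag{6}$$

To estimate $Q$, replace $Q_0$ by $R^M$ and $1/f_{d,j_0}$ by $L^{-1}\sum_{k<M}(1-f_{d,j_0}/L)^k$. Call the result $\tilde Q$. It expands into at most a power of $\ell$ products. Each has $O(\ell)$ *coarse* factors, of the form $R$ or $1-f_{d,j_0}/L$, and a bounded number of *fine* factors, of the form $B_\nu$ or $f_{d,k}$.

The empirical version of $f_{d,k}$ is the histogram of a fold. We obtain $\hat Q$ by replacing each product $H$ by $\hat H$. Different products may share folds.

## 4 An Example

Consider Lipschitz terms in four variables each, with no smoothness of $g$. Thus $q=4$, $s=1$, $t=0$ and $\gamma^*=1/4$. Table 1 evaluates (4).

| $\gamma$ | $\ge0.25$ | 0.20 | 0.10 | 0.05 | 0.01 | $\to0$ |
|---|---|---|---|---|---|---|
| a minimizing $r$ | 1 | 2 | 3 | 4 | 9 | $\to\infty$ |
| $\rho$ | 0.333 | 0.326 | 0.312 | 0.297 | 0.273 | $\to0.250$ |

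*Table 1: Minimax exponents for $q=4$, $s=1$, $t=0$ and any $D\ge2$.*

The integer $r$ has a concrete meaning. The least favourable design contains $r$ hidden features, at $r$ resolutions, that alternate between two covariates. Only consecutive features are correlated. In the sample, the resulting confounding is revealed by chains of at least $r+1$ observations in which successive members are close, alternately in one covariate and in the other. Formula (3) balances the rarity of these chains against the size of the confounding they reveal.

## 5 Discussion

An additive model reduces the estimation of a regression function to its lower-dimensional parts. For the parametric coefficient, the corresponding reduction requires the dependence among the covariates to be smooth enough. Since the lower bounds have known marginals, the loss is caused by the dependence alone.

Several questions remain. We have not determined the logarithmic factors, and at $u=q/2$ our bound is $n^{-1/2}$ only up to such a factor. For unequal smoothness orders below the boundary, the proof of Theorem 2.1 places the exponent between $u/q$ and $2u/(q+2u)$ but does not identify it. The upper bound in Theorem 2.2 is not proved when $\gamma$ and $\gamma^*$ both exceed one, which requires $q>16$.

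The estimator of Section 3.2 uses $s$, $t$, $\gamma$ and $L$. It is built to establish the rate, and we make no claim about its behaviour in small samples.

## A Appendix: Proofs

Constants are uniform over the model. We write $\lesssim$ for inequality up to a constant, and $\preceq$ for inequality up to a constant times a power of $\ell$.

### A.1 Moments of the estimator

On functions of $Z$, the Lebesgue and $L^2(P)$ norms are equivalent. By centering all but one component, every $v\in\mathcal V$ can be written as

$$v=\sum_dv_d,\qquad v_d\in\mathcal V_{d,j_0},\qquad\sum_d\|v_d\|^2_{\rm Leb}\le L\|v\|^2. \tag{7}$$

The operator $B_d$ is self-adjoint, and $\langle h,B_dh\rangle$ is the supremum of $\langle h,v\rangle^2/\|v\|_{\rm Leb}^2$ over $v\in\mathcal V_{d,j_0}$. Hence $0\le B_d\le LI$, and $B_d$ vanishes on $\mathcal V^\perp$.

For $v\in\mathcal V$, apply Cauchy–Schwarz to $\|v\|^2=\sum_d\langle v,v_d\rangle$ to get $\sum_d\langle v,B_dv\rangle\ge\|v\|^2/L$. So $R$ is a contraction and $\|R^M-Q_0\|\le\{1-1/(DL^2)\}^M$. The series for $1/f_{d,j_0}$ also converges geometrically. Thus $\|\tilde Q-Q\|\lesssim n^{-1}$ for large $A$, where $\tilde Q=R^M$ in Section 3.1.

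For a random function $h$, evaluated at an independent observation $O$, define

$$\|h\|_*^2=\operatorname{ess\,sup}_zE\{h(O)^2|Z=z\}.$$

The expectation includes the randomness of $h$.

**Lemma A.1** *Let $H$ be one of the products in $\tilde Q$. Let $y_1,\dots,y_k$ be the levels of its fine factors, and put $\Theta=\prod_in^{y_i-1}$. There is a constant $\kappa$, not depending on $A$, such that the following holds for large $A$. For nonrandom $h$ and $w$ with $\|h\|_*\lesssim1$,*

$$E\hat Hh=Hh,\qquad\|\hat Hh\|_*^2\lesssim\ell^\kappa\Theta,\qquad\operatorname{var}\langle w,\hat Hh\rangle\lesssim\ell^\kappa\Theta\|w\|^2/n.$$

*If $H=R^M$, then also $\|\hat Hh-Hh\|_*^2\lesssim\ell^{\kappa-A}$.*

**Proof.** A smoother at resolution $j$ has a kernel that is $O(2^{qj})$ and vanishes unless its arguments lie in the same cube. It is therefore bounded for $\|\cdot\|_*$. The coarse multipliers are contractions for this norm, and the fine ones are bounded.

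We next bound powers of $R$. On random elements of $\mathcal V_{d,j_0}$, the norm $\|\cdot\|_*$ is equivalent to $|\cdot|$, where $|v|^2$ is the largest expected Lebesgue average of $v^2$ over a cube. On each cube, $I-B_d/(DL)$ acts as a symmetric matrix with spectrum in $[0,1]$. So it is a contraction for $|\cdot|$. For $d'\ne d$, (AS.I) gives $\|B_dB_{d'}h\|_\infty\lesssim\|h\|$. The identity

$$B_dR=\Big(I-\frac{B_d}{DL}\Big)B_d-\frac1{DL}\sum_{d'\ne d}B_dB_{d'}$$

now yields $|B_dR^{l+1}h|\le|B_dR^lh|+C\|h\|_*$, also for random $h$. Summing twice,

$$\|R^lh\|_*\lesssim(1+l)^2\|h\|_*. \tag{8}$$

The product $H$ contains boundedly many runs of $R$. So every consecutive subproduct has $\|\cdot\|_*$ operator norm at most some $\Lambda\ge1$, where $\Lambda$ is a constant times a power of $\ell$ that does not depend on $A$.

Let $H_1,H_2,\dots$ be the factors in order of application, at resolutions $j_1,j_2,\dots$. Put $h_0=h$, $h_l=\hat H_lh_{l-1}$ and $\zeta_l=(\hat H_l-H_l)h_{l-1}$. The $\zeta_l$ are martingale differences, and

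$$h_l=H_l\cdots H_1h+\sum_{i\le l}H_l\cdots H_{i+1}\zeta_i.$$

This proves unbiasedness. The variance of a fold average gives $\|\zeta_i\|_*^2\le\eta_i\|h_{i-1}\|_*^2$, with $\eta_i=C2^{qj_i}/N$. By orthogonality and induction,

$$\|h_l\|_*^2\le\Lambda^2\Big(\|h\|_*^2+\sum_{i\le l}\eta_i\|h_{i-1}\|_*^2\Big)\le\Lambda^2\|h\|_*^2\prod_{i\le l}(1+\Lambda^2\eta_i).$$

A coarse factor has $\eta_i\lesssim\ell^{2-A}$, so for large $A$ the coarse factors together contribute $O(1)$ to the product. A fine factor of level $y$ contributes $O(n^{y-1})$. This proves the bound on $\|\hat Hh\|_*$. Summing only the martingale terms proves the last assertion.

Finally, $\langle w,\hat Hh-Hh\rangle=\sum_i\langle w_i,\zeta_i\rangle$, with nonrandom $w_i$ satisfying $\|w_i\|\lesssim\|w\|$. For a smoother $B$, the $i$th term is the centered fold average of $(Bw_i)h_{i-1}$. For a histogram, it is the centered fold average of the step function equal to $2^{qj_i}\langle w_i1_J,h_{i-1}\rangle$ on each cube $J$. In both cases its variance is $O(\|w\|^2\|h_{i-1}\|_*^2/N)$, by Cauchy–Schwarz in the second case. Sum over the $O(\ell)$ factors. ∎

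Let $\bar\Theta$ be the largest $\Theta$ among the products in $\tilde Q$, and let $h$ be $X$ or $m+\varepsilon$. Then $\hat X-X$ and $\hat Qh-h$ are independent random functions of $Z$. Lemma A.1 and (AS.II) give $E(\hat X\,\hat Qh)^2\preceq\bar\Theta$. Condition first on all the folds and then on $\hat X$, and use $Q_0Q=Q$. This gives

$$ET(h)=\langle X,Qh\rangle+O(n^{-1}),\qquad\operatorname{var}T(h)\preceq\bar\Theta/n. \tag{9}$$

The operator $Q$ fixes $U$ and $\varepsilon$ and preserves additive functions. Hence

$$\langle X,Q(m+\varepsilon)\rangle=\langle g,Qm\rangle,\qquad\langle X,QX\rangle=EU^2+\langle g,Qg\rangle. \tag{10}$$

Since $T$ is linear, (5) implies

$$E|\hat\beta-\beta|\le2L\,E|T(m+\varepsilon)|+2L\Pr\{T(X)<1/(2L)\}. \tag{11}$$

### A.2 Upper bounds

**Proof of Theorem 2.1(a):** Here $Q=Q_0$ and $\bar\Theta=1$. By (9), (10) and Chebyshev's inequality, the last term of (11) is $\preceq n^{-1}$.

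Put $\delta=2^{-j_0}$. Let $m_d^\circ$ and $g_d^\circ$ be the residuals of $m_d$ and $g_d$ after $L^2(P)$ projection on $\mathcal V_{d,j_0}$. Their norms are $O(\delta^{s_d})$ and $O(\delta^{t_d})$.

If $h$ is a function of $Z_{d'}$ with $d'\ne d$, then (AS.I) shows that $E(h|Z_d=\cdot)$ has $C^\gamma$ norm $O(\|h\|)$. It thus lies within $C\delta^\gamma\|h\|$ of $\mathcal V_{d,j_0}$, so $|\langle m_d^\circ,h\rangle|\lesssim\delta^{s_d+\gamma}\|h\|$. By (7), $\|\Pi m_d^\circ\|\lesssim\delta^{s_d+\gamma}$. Therefore

$$|\langle g,Q_0m\rangle|\le\sum_{d,d'}\big|\langle g_{d'}^\circ,m_d^\circ\rangle-\langle g_{d'}^\circ,\Pi m_d^\circ\rangle\big|\lesssim\delta^u\preceq n^{-u/q}.$$

For $u>q/2$ this is $o(n^{-1/2})$. It remains to remove the logarithm from the variance.

Write $\hat X=U+\Delta_X$ and $\hat Q(m+\varepsilon)=\varepsilon+\Delta_Y$. Sweeps subtract only elements of $\mathcal V$, so $\Delta_X=Q_0g+\Pi\hat X$ and $Q_0\Delta_Y=Q_0m$. By Lemma A.1, both $E\|\Pi\hat X\|^2$ and $\|\Delta_Y-R^Mm\|_*^2$ are $O(\ell^{\kappa-A})$.

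Choose $v\in\mathcal V$ with $\|m-v\|_\infty\lesssim\delta^{\min_ds_d}$. Apply (8) to $m-v$, and use $\|R^Mv\|_\infty\lesssim\sqrt n\|R^Mv\|$. This gives $\|R^Mm\|_\infty\to0$, so $\|\Delta_Y\|_*\to0$.

Given the folds, the mean of $T(m+\varepsilon)$ is $\langle g,Q_0m\rangle+\langle\Pi\hat X,\Delta_Y\rangle$. By Lemma A.1 with $w=\Pi\hat X$, the second term has mean square $O(\ell^{2\kappa-A}/n)$. This is $o(1/n)$ for $A>2\kappa$. Moreover,

$$E\{\hat X(\varepsilon+\Delta_Y)-U\varepsilon\}^2\lesssim E\|\Delta_X\|^2+\|\Delta_Y\|_*^2E\|\hat X\|^2=\|Q_0g\|^2+o(1).$$

The right side is uniformly bounded, which with (11) proves the risk bound.

For fixed $P$ we have $\|Q_0g\|\to0$. Then $T(m+\varepsilon)$ equals the main-sample average of $U\varepsilon$ plus $o_p(n^{-1/2})$, and $T(X)\to EU^2$ in probability. The central limit theorem completes the proof. ∎

The next two lemmas concern Section 3.2.

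**Lemma A.2** *For the operator (6), $|\langle g,Qm\rangle|\preceq n^{-\rho}$ and $\langle g,Qg\rangle\ge-o(1)$.*

**Proof.** *Step 1: edge bounds.* Let $v\in\mathcal W_\mu$ and $v'\in\mathcal W_\nu$, where $\mu=(d,j)$, $\nu=(d',j')$ and $j\ge j'$. We claim that

$$\Big|\langle v,v'\rangle-1\{\mu=\nu\}\int vv'f_{d,j}\Big|\lesssim2^{-j\gamma}\|v\|\|v'\|. \tag{12}$$

If $d\ne d'$, then $v$ integrates to zero on each cube of side $2^{-j}$, and the joint density varies by $O(2^{-j\gamma})$ as $z_d$ ranges over that cube. If $d=d'$, replace $f_d$ by $f_{d,j}$ at a cost of $O(2^{-j\gamma})$. When $j'<j$, the function $v'f_{d,j}$ lies in $\mathcal V_{d,j}$ and is Lebesgue-orthogonal to $v$. This proves (12).

The same argument and (7) give $\|\Pi v\|\lesssim2^{-j\gamma}\|v\|$. On $\mathcal W_\mu$ put $[v,w]=\int vwf_{d,j_0}$, so that $[v,T_\mu h]=\langle v,h\rangle$ for every $h$. It follows that, as a map between the spaces at its endpoints,

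$$\|E_e\|\preceq n^{-\gamma x(e)/q} \tag{13}$$

for every ordinary edge. For loops, (13) follows from $|f_{d,k}-f_{d,k-1}|\lesssim2^{-k\gamma}$.

*Step 2: expansion.* Modulo $\mathcal V$, write $m=\sum_\nu m_\nu$ and $g=\sum_\nu g_\nu$, using the Lebesgue projections of the components on the $\mathcal W_\nu$. Then $\|m_\nu\|\preceq n^{-sx(\nu)/q}$ and $\|g_\nu\|\preceq n^{-tx(\nu)/q}$. For a path of bounded length, the number

$$w(\pi)=(-1)^{|\pi|}[g_{\nu_k},E_\pi m_{\nu_0}]$$

therefore satisfies $|w(\pi)|\preceq n^{-c(\pi)/q}$.

The formula for the sum of the edge operators gives, for $v\in\mathcal W_\nu$,

$$T_\nu Q_0m=m_\nu+\sum_{e:\,\mu\to\nu}E_em_\mu,\qquad\langle g,Q_0v\rangle=[g_\nu,v]+\sum_{e:\,\nu\to\mu}[g_\mu,E_ev],$$

where the sums run over all nodes $\mu$. So each $\pi\in\mathcal A$ contributes itself and its extensions by one edge at either or both ends. Also,

$$\langle g,Q_0m\rangle=\sum_{|\pi|=0}w(\pi)-\sum_{|\pi|=1}w(\pi).$$

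Let $\pi'$, $\pi''$ and $\pi^\circ$ denote $\pi$ with its first node, its last node, or both removed. Let $\chi$ be the indicator of $\mathcal A$, with $\chi=1$ on the empty path. Collecting terms,

$$\langle g,Qm\rangle=\sum_{|\pi|=0}\{1-\chi(\pi)\}w(\pi)-\sum_{|\pi|\ge1}\{\chi(\pi)-\chi(\pi')-\chi(\pi'')+\chi(\pi^\circ)\}w(\pi). \tag{14}$$

*Step 3: only heavy paths remain.* This is clear for the first sum. In the second, a nonzero coefficient requires $\chi(\pi^\circ)=1$, $\chi(\pi)=0$ and $\chi(\pi')=\chi(\pi'')$. If the last two values are 1, every proper subpath is light, so $\pi$ is heavy.

If they are 0, then $\pi$ has a heavy initial segment $\pi_1$ ending at a position $i<k$, and a heavy final segment $\pi_2$ starting at a position $j>0$.

Suppose first that $j\le i$. The overlap $\pi_3$ of the two segments lies in $\pi^\circ$ and is light. So $c(\pi)=c(\pi_1)+c(\pi_2)-c(\pi_3)\ge q\rho$.

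Now suppose that $i<j$, and put $\bar x=q\rho/u$. We claim that $c(\pi_1)-tx(\nu_i)\ge s\bar x$. If $i>0$, this holds because $\nu_i$ is light, so $x(\nu_i)<\bar x$. If $i=0$, it holds because $\nu_0$ is heavy, so $x(\nu_0)\ge\bar x$. Symmetrically, $c(\pi_2)-sx(\nu_j)\ge t\bar x$. Adding the two bounds gives $c(\pi)\ge u\bar x=q\rho$.

*Step 4: summation.* All paths appearing in Step 2 have $\chi(\pi^\circ)=1$ or consist of one node. The number of them whose finest resolution is $j$ is $\preceq j^C$. Each has $|w(\pi)|\preceq2^{-j\min(\gamma,u)}$, so the sums converge absolutely. For a large constant $C'$, the terms with $j>C'\ell$ total $O(n^{-1})$. There are $\preceq1$ other terms in (14), each $\preceq n^{-\rho}$. This proves the first assertion.

*Step 5: the second assertion.* Put $h=Q_0g$, $v_\nu=T_\nu h$ and $\Sigma=\sum_\nu[v_\nu,v_\nu]$, summing over the $O(\ell)$ light nodes. By (13), $\langle g,Qg\rangle=\|h\|^2-\Sigma+o(1)$. By (12), $\|\sum v_\nu\|^2=(1+o(1))\Sigma$. Since $\Sigma=\langle h,\sum v_\nu\rangle$, Cauchy–Schwarz gives $\Sigma\le(1+o(1))\|h\|^2$. ∎

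**Lemma A.3** $\bar\Theta\le n^{1-2\rho}$.

**Proof.** Cut $\pi\in\mathcal A$ at its ordinary edges into *visits*, with node levels $x_1,\dots,x_r$. Let $\lambda_i$ be the sum of the loop levels in visit $i$. Call the $x_i$ and the individual loop levels the *charges*. Each product arising from $\pi$ has one fine factor for each charge, of no greater level.

It suffices to order the charges into a vector $y\in[1,\infty)^k$ with $\mathcal I(y)\le q\rho$. Indeed, (3) then gives $\sum y_i\le\rho S_k\le k+1-2\rho$, that is, $\sum(y_i-1)\le1-2\rho$.

This ordering problem is unchanged if we reverse the path and exchange $s$ with $t$. So assume $\gamma\le t$. Let $p$ index a largest $x_i$, and put

$$K_-=\max_{i\le p}\Big\{sx_i+\gamma\sum_{l=i}^{p-1}\big(\max(x_l,x_{l+1})+\lambda_l\big)\Big\},$$

$$K_+=\max_{j\ge p}\Big\{tx_j+\gamma\sum_{l=p}^{j-1}\max(x_l,x_{l+1})+\gamma\sum_{l=p}^j\lambda_l\Big\}.$$

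Then $K_-+K_+$ is the value of $c$ on a subpath, so it is below $q\rho$.

Sort the charges of visits $p,\dots,r$ as $x_p=y_1\ge y_2\ge\cdots$. Given $k$, let $j$ be the last visit that supplies one of $y_1,\dots,y_k$. A loop's level is at most that of its node, so $x_j\ge y_k$. Hence

$$K_+\ge tx_j+\gamma(y_1+\dots+y_k-x_j)\ge ty_k+\gamma(y_1+\dots+y_{k-1}).$$

Thus placing these charges in decreasing order, as nodes without loops, does not increase $K_+$. If $\gamma\le s$, the same argument places the charges of visits $1,\dots,p-1$ in increasing order before $x_p$, without increasing $K_-$.

If $\gamma>s$, we first make a reduction. Since $(\gamma-s)(x_p-x_1)\ge0$,

$$K_-\ge sx_1+\gamma\sum_{l<p}(x_{l+1}+\lambda_l)\ge sx_p+\gamma\sum_{l<p}(x_l+\lambda_l).$$

So all charges before visit $p$ can be turned into loops at visit $p$ without increasing $K_-+K_+$. They are then sorted with the charges on the right.

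In both cases the resulting vector $y$ is unimodal. The maximum defining $\mathcal I(y)$ is therefore attained on a segment containing the peak, and $\mathcal I(y)\le K_-+K_+$. ∎

**Proof of the upper bound in Theorem 2.2:** By (9), (10) and Lemmas A.2 and A.3, $E|T(m+\varepsilon)|\preceq n^{-\rho}$. Also, $T(X)$ has mean at least $1/L-o(1)$ and variance $\preceq n^{-2\rho}$. Apply (11). ∎

### A.3 Lower bounds

Fix $r$ and $x_1,\dots,x_r\ge1$. Choose two distinct covariates, and let $d(1),\dots,d(r)$ alternate between them. Put

$$\delta_i=(\ell n^{x_i})^{-1/q},\qquad c_i=\ell^{-3}\min(\delta_i,\delta_{i+1})^\gamma.$$

Let $G$ be the symmetric tridiagonal $r\times r$ matrix with unit diagonal and $G_{i,i+1}=c_i$. A *walk* is a sequence $i_1,\dots,i_k$ in $\{1,\dots,r\}$, with $k\ge1$ and steps $\pm1$. Given $a,b\in\mathbb R^r$, its *weight* is

$$(Ga)_{i_1}G_{i_1i_2}\cdots G_{i_{k-1}i_k}(Gb)_{i_k}.$$

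**Lemma A.4** *Let $a$ and $b$ depend on $n$, with $F=a^TGb\to0$. Suppose that*

*(i) $|a_i+Fb_i|\lesssim\ell^{-2}\delta_i^{s_{d(i)}}$ and $|b_i|\lesssim\ell^{-2}\delta_i^{t_{d(i)}}$ for all $i$;*

*(ii) $({\rm weight})^2\,n^{1-\sum_l(x_{i_l}-1)}\lesssim1$, uniformly over walks.*

*Then $\mathcal R_n\ge(1-o(1))|F|$, even in the submodel with uniform marginals and standard normal $U,\varepsilon$ described in Theorem 2.2.*

**Proof.** Label the two covariates 1 and 2. The others are taken independent and uniform, with zero components.

*Step 1: the priors.* Choose a smooth $\psi$, supported in $(-1,1)^q$, with $\sum_{k\in\mathbb Z^q}\psi(z-k)^2=1$. With independent standard normal variables $\omega=(\omega_{ik})$, set

$$\xi_i(z)=\sum_k\omega_{ik}\,\psi(z_{d(i)}/\delta_i-k).$$

For each $z$, the vector $\xi(z)$ is $\mathcal N(0,I)$. The values $\xi_i(z)$ and $\xi_i(z')$ involve disjoint sets of the $\omega_{ik}$ if $|z_{d(i)}-z'_{d(i)}|_\infty\ge2\delta_i$. Put $\delta=\max_i\delta_i$, so that $n\delta^q\le1/\ell$. Define

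$$\varphi(z)=(\det G)^{-1/2}\exp\{-\tfrac12\xi(z)^T(G^{-1}-I)\xi(z)\}.$$

This is the density ratio of $\mathcal N(0,G)$ to $\mathcal N(0,I)$, evaluated at $\xi(z)$. Let $\varphi_1,\varphi_2$ be its marginal integrals and $\Phi$ its total integral. The design density is

$$f=\varphi-\varphi_1-\varphi_2+1+\Phi,$$

which has uniform marginals. Under the two hypotheses, labelled $\pm$, take

$$X=b^T\xi(Z)+U,\qquad Y=\pm\{a^T\xi(Z)-FU\}+\varepsilon,$$

with $U,\varepsilon$ independent standard normal. This is model (1) with $\beta=\mp F$, $m=\pm(a+Fb)^T\xi$ and $g=b^T\xi$.

With probability tending to one, all relevant $|\omega_{ik}|$ are at most $\ell$. Then

$$\|\xi_i\|_{C^\tau}\lesssim\ell\delta_i^{-\tau},\qquad\|\xi_i\xi_j\|_{C^\gamma}\lesssim\ell^2\min(\delta_i,\delta_j)^{-\gamma}.$$

The Neumann series gives $|(G^{-1}-I)_{ij}|\lesssim\ell^{-3}\min(\delta_i,\delta_j)^\gamma$. So $\varphi-1$ and $f-1$ have $C^\gamma$ norm $O(1/\ell)$. Together with (i), this verifies (AS.I)–(AS.IV) for large $n$.

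The coordinates of $\xi$ that belong to one covariate have the same law under $\mathcal N(0,G)$ and $\mathcal N(0,I)$. Hence $\varphi(z)$ has conditional mean one given all the fields of either covariate. It follows that $\varphi(z)$ and $\varphi(z')$ are uncorrelated unless $z$ and $z'$ are within $2\delta$ in both covariates. Since $E\varphi(z)^2\lesssim1$,

$$E\|\varphi_d-1\|_{\rm Leb}^2\lesssim\delta^q,\qquad E(\Phi-1)^2\lesssim\delta^{2q}.$$

So there is an event $\Omega$, of probability tending to one, on which the model assumptions hold and $n\|\varphi_d-1\|^2_{\rm Leb}$ and $n|\Phi-1|$ are at most $\ell^{-1/2}$. The priors are the law of $\omega$ conditioned on $\Omega$. On $\Omega$, the Hellinger bound for product densities gives

$$\|\varphi^{\otimes n}-f^{\otimes n}\|_1\le|\Phi^n-1|+C\sqrt n\,\|\varphi/\Phi-f\|_{\rm Leb}=o(1). \tag{15}$$

*Step 2: the design is a forest.* For $d=1,2$, link two observations in colour $d$ if their $d$th covariates are within $2\delta$ in maximum norm. Call the connected components in each colour *clusters*. Form the bipartite multigraph whose vertices are the clusters and in which each observation is an edge joining its two clusters.

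Suppose this multigraph has a cycle. Choose a spanning tree of links in every cluster. The union of these trees, a multigraph on the observations, has the same number of components and the same excess of edges over vertices. So it also has a cycle, which must use both colours.

For $k\ge2$ given observations and a given colouring that uses both colours, such a cycle has probability at most $2^k(4\delta)^{qk}$. This is because $f\le2$ and the links of each colour form paths. The probability of any cycle is therefore at most $\sum_{k\ge2}(Cn\delta^q)^k\to0$, uniformly on $\Omega$.

*Step 3: Gaussian structure on a forest.* Fix design points $z_1,\dots,z_n$ that give a forest, and write $\xi^p=\xi(z_p)$. Multiply the unconditioned law of $\omega$ by $\prod_p\varphi(z_p)$. Before this weighting, the field values in different clusters are independent. After it, they can be generated as follows.

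1. Root each tree at any cluster, and draw that cluster's values from their original law.
2. For an observation $p$ leading to a child cluster, draw the child's coordinates of $\xi^p$ from their conditional law under $\mathcal N(0,G)$, given the parent's coordinates.
3. Draw the other values in the child cluster from their original conditional law given those coordinates, and continue.

The weighted measure is thus a probability measure, and the $\xi^p$ are jointly centered Gaussian under it. By induction, each cluster keeps its original marginal law and each $\xi^p$ is $\mathcal N(0,G)$.

Let $p=p_0,\dots,p_k=p'$ be the successive observations on the path between two observations of the same tree. Let $J_l$ be the diagonal matrix whose $i$th entry is the original correlation of $\xi_i(z_{p_{l-1}})$ and $\xi_i(z_{p_l})$ if $d(i)$ is the colour of their common cluster, and zero otherwise. Root the tree at the far end of $p_0$. The construction gives $E(\xi^{p_l}|\xi^{p_0},\dots,\xi^{p_{l-1}})=GJ_l\xi^{p_{l-1}}$. Therefore

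$$\Gamma_{pp'}:=\operatorname{cov}(a^T\xi^p,b^T\xi^{p'})=a^TGJ_1GJ_2\cdots GJ_kGb.$$

Put $\Gamma_{pp}=0$. For observations in different trees the covariance $\Gamma_{pp'}$ is zero.

Colours alternate along the path, so $\Gamma_{pp'}$ is a sum over at most $r2^k$ walks. Each walk contributes its weight times a product of correlations. That product is at most one in absolute value. It vanishes unless, for every $l$, observations $p_{l-1}$ and $p_l$ are within $2\delta_{i_l}$ in covariate $d(i_l)$. These conditions have Lebesgue probability at most $\prod_l(4\delta_{i_l})^q$, and there are at most $n^{k+1}$ choices of $p_0,\dots,p_k$. By Cauchy–Schwarz and (ii),

$$\int_{\rm forests}\sum_{p,p'}\Gamma_{pp'}^2\ dz_1\cdots dz_n\lesssim\sum_{k\ge1}(C/\ell)^k\to0. \tag{16}$$

*Step 4: comparison.* Combine the weighted law of Step 3 with Lebesgue measure on forest designs. The resulting measure has mass at most one. By (15) and Step 2, it differs by $o(1)$ in total variation from the true joint law of $\omega$ and the design. So it suffices to compare the hypotheses under this measure.

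Given a forest, the $X_p$ and $Y_p$ are jointly centered Gaussian. The $X$–$X$ and $Y$–$Y$ covariances are the same under both hypotheses. The $Y$–$X$ covariance matrix is $\pm\Gamma$, because its diagonal entries are $\pm(a^TGb-F)=0$. The noise $(U,\varepsilon)$ keeps all eigenvalues of the full covariance matrices above $1/2$.

The Kullback–Leibler divergence is therefore $O(\sum\Gamma_{pp'}^2)$. By (16) and Pinsker's inequality, the two mixtures are at total variation distance $o(1)$. Their values of $\beta$ differ by $2|F|$, and Le Cam's two-point inequality gives the result. ∎

Below, $\boldsymbol e_i$ is the $i$th unit vector.

**Proof of Theorem 2.1(b):** If $u=s_d+t_d$, take $r=1$ and $d(1)=d$, and write $d'=d$. Otherwise $u=s_d+t_{d'}+\gamma$ for some $d\ne d'$, and we take $r=2$, $d(1)=d$ and $d(2)=d'$. Let every $x_i$ equal $x=2q/(q+2u)>1$. Put $\lambda=\ell^{-2}\delta_1^{s_d}$, $\lambda'=\ell^{-2}\delta_1^{t_{d'}}$ and

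$$F=\frac{\lambda\lambda'G_{1r}}{1+\lambda'^2},\qquad b=\lambda'\boldsymbol e_r,\qquad a=\lambda\boldsymbol e_1-Fb.$$

Then $a^TGb=F$, and (i) holds. Also $|(Ga)_i|\lesssim\lambda G_{1i}$ and $(Gb)_i=\lambda'G_{ir}$. So every weight is $O(\lambda\lambda'G_{1r})=O(n^{-ux/q})$. Since $2-x=2ux/q$, condition (ii) holds. Finally, $n^{-2u/(q+2u)}\preceq F$. ∎

**Proof of the lower bound in Theorem 2.2:** Take a minimizing $r$ in (3), and multiply an optimizer for $S_r$ by $\rho$. This gives a vector with

$$\mathcal I(x)\le q\rho,\qquad\sum_i(x_i-1)\ge1-2\rho>0. \tag{17}$$

Deleting a coordinate cannot increase $\mathcal I$. So we may delete those below 1 and assume that all $x_i\ge1$, with $r$ now denoting the new length.

Put $C_i=c_1\cdots c_{i-1}$. Then $|(G^{-1})_{ij}|\asymp C_j/C_i$ for $i\le j$. For all $i$ and $j$,

$$n^{-\rho}\preceq\delta_i^s\delta_j^tC_j/C_i. \tag{18}$$

For $i\le j$ this follows from $\mathcal I(x)\le q\rho$. For $i>j$, use $C_j/C_i\ge1$ and $sx_i+tx_j\le u\max_lx_l\le q\rho$.

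Let $\lambda=\ell^{-2}\min_i\delta_i^s/C_i$. Define $\lambda'$ by $\lambda\lambda'C_r=\ell^{-B}n^{-\rho}$, with $B$ a large constant, and set

$$a=\lambda G^{-1}\boldsymbol e_1,\qquad b=\lambda'G^{-1}\boldsymbol e_r.$$

Then $|F|\asymp\ell^{-B}n^{-\rho}$ and $|a_i|\lesssim\ell^{-2}\delta_i^s$. By (18), $|b_j|\lesssim\lambda'C_r/C_j\lesssim\ell^{-2}\delta_j^t$ and $|F|\lesssim\delta_j^s$. So (i) holds.

Since $Ga=\lambda\boldsymbol e_1$ and $Gb=\lambda'\boldsymbol e_r$, a walk of nonzero weight runs from 1 to $r$. It visits every index and crosses every edge. Its weight is thus at most $\lambda\lambda'C_r\le n^{-\rho}$, and (17) gives (ii). Apply Lemma A.4. ∎

### A.4 The corollaries

**Proof of Corollary 2.1:** (a) Put $v=1-2\rho_1=(q-2u)/(q+2u)$, so that $q\rho_1=u(1+v)$. We have $\rho<\rho_1$ if and only if some $z\ge0$ with $\sum z_i=v$ satisfies $\mathcal I(1+z)<u(1+v)$. One direction follows from (17) and the monotonicity of $\mathcal I$, and the other from rescaling $1+z$ in (3).

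Put $\eta=\gamma/v\ge\gamma$. The condition $\gamma\ge\gamma^*$ is equivalent to

$$\eta+\gamma\ge\max(s,t)\quad\text{and}\quad2\eta+\gamma\ge u. \tag{19}$$

The term $(i,j)=(1,r)$ of $\mathcal I(1+z)$, minus $u(1+v)$, equals

$$sz_1+tz_r+\{(r-1)\eta-u\}\sum_iz_i+\gamma\sum_{l<r}\max(z_l,z_{l+1}). \tag{20}$$

For $r=1$ this is zero. For $r=2$ it is piecewise linear, with vertices $(v,0)$, $(v/2,v/2)$ and $(0,v)$. Nonnegativity at these three points is exactly (19).

If (19) fails, then (20) is negative at some point with $z_1,z_2<v$. The two terms of $\mathcal I$ with $i=j$ are also below $u(1+v)$ there, so $\rho<\rho_1$.

If (19) holds and $r\ge3$, bound the last sum in (20) below by $z_2+\dots+z_{r-1}$. Every $z_i$ then has a nonnegative coefficient, because $2\eta\ge\max(s,t)$ and $2\eta+\gamma\ge u$. So $\rho=\rho_1$.

(b) Constant vectors give $S_r\ge rq/\{u+(r-1)\gamma\}$. Let $\gamma\to0$ and then $r\to\infty$.

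(c) Put $\theta=1-\gamma/s$ and $\sigma_i=\sum_{l>i}x_l$. Feasibility implies $sx_i+\gamma\sigma_i\le q$, so $\sigma_{i-1}\le\theta\sigma_i+q/s$. Hence $S_r\le(q/s)\sum_{l<r}\theta^l$, with equality at $x_i=(q/s)\theta^{r-i}$. This proves (4).

Passing from $r$ to $r+1$ lowers the ratio in (4) exactly when

$$p_r(\theta):=(r+1)\theta^r-\sum_{l<r}\theta^l>2s/q.$$

For $0<\theta<1$, $p_r(\theta)$ is strictly decreasing in $r$, with $p_0=1$. For $r\ge1$ we have $p_r(0)=-1$ and $p_r(1)=1>2s/q$. Just below the smallest root in $(0,1)$ of $p_r=2s/q$, we therefore have $p_r<2s/q<p_{r-1}$. There $r$ is the unique minimizer. ∎

**Proof of Corollary 2.2:** For the upper bound, use $T(Y)$ with $Y$ in the role of $X$. Since $\langle Y,QY\rangle=\sigma^2+\langle m,Qm\rangle$, equation (9) and Lemmas A.2 and A.3 apply with $g=m$.

For the lower bound, take $a$, $b$ and the design from the proof of Theorem 2.2. Set $m=(a\pm b)^T\xi$, with normal errors of variance $1\mp2F$. On a forest, the two covariance matrices of $(Y_p)$ differ by $2(\Gamma+\Gamma^T)$. The proof of Lemma A.4 then applies unchanged. ∎
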